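\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}

\title{Projected Gradient Methods with Momentum:\\ Optimal Complexity on Almost Every Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a possibly nonconvex function with Lipschitz gradient over a convex set accessed through projections. Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa proved that their projected gradient method with momentum produces $\cO(\eps^{-2})$ iterates that are not $\eps$-stationary. We show that, on every compact convex set, the same method produces only $\cO(\log(1/\eps))$ such iterates once a linear term is added to the objective. This holds for almost every linear term, and also on average over an arbitrarily small ball of them. We assume no second derivatives, no \L ojasiewicz inequality and no further structure of the set. We then add an occasional model step that keeps the worst-case bound and lowers both estimates to $\cO(\log(1/\eps)/\log\log(1/\eps))$. With this step, for almost every linear term, the whole sequence converges to a strict local minimizer. Finally, we prove that no randomized first-order algorithm achieves a better order.
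\end{abstract}

\section{Introduction}
This paper deals with the problem
\begin{equation}\label{eq:prob}
\min\ f(x)\quad\text{s.t. } x\in\cS .
\end{equation}
The set $\cS\subseteq\R^n$ is closed and convex, and is accessed through the Euclidean projection $\cP$. The function $f$ has a Lipschitz gradient but need not be convex.

Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa \cite{source} recently brought momentum into the spectral projected gradient method \cite{spg}. Their algorithm, PGMM, forms the directions
\begin{equation}\label{eq:dirs}
\hat d_k=\cP[x_k-\eta_k\nabla f(x_k)]-x_k,\qquad \hat s_k=\cP[2x_k-x_{k-1}]-x_k
\end{equation}
and updates
\begin{equation}\label{eq:update}
x_{k+1}=x_k+\mu_kd_k,\qquad d_k=\alpha_k\hat d_k+\beta_k\hat s_k .
\end{equation}
The weights minimize a two-dimensional quadratic model, and $\mu_k$ comes from an Armijo search. Their main result \cite[Sec.~5]{source} is that at most $\cO(\eps^{-2})$ iterates fail to be $\eps$-stationary. The same bound applies to the evaluations and projections spent before the first $\eps$-stationary iterate, and on a compact set all accumulation points are stationary. A momentum method for nonconvex feasible sets was later given in \cite{followup}.

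In the worst case there is limited room for improvement. The exponent $2$ is optimal in high dimension \cite{carmon}. Under constraints, and for deterministic first-order methods, it remains optimal even for quadratic objectives \cite{hmt}. On a cube of fixed dimension, global search achieves smaller exponents \cite{vavasis,bm}, and the optimal randomized ones are determined in \cite{fixeddim}. The cost is nevertheless a power of $1/\eps$ already on the square \cite{bm}.

We ask how common the hard problems are. To this end, we embed \eqref{eq:prob} in the family
\begin{equation}\label{eq:tilt}
\min\ f_v(x):=f(x)+v^Tx\quad\text{s.t. } x\in\cS,\qquad v\in\R^n .
\end{equation}
For unconstrained $C^2$ problems, Sard's theorem makes all stationary points nondegenerate for almost every $v$. Results of this kind are known for smooth nonlinear programs \cite{sr} and for semialgebraic problems \cite{dil}. Generic strict complementarity is known for convex and lower-$C^2$ functions \cite{dl}. Second-order nondegeneracy leads to linear convergence through error bounds \cite{lt}, but this reasoning is local and does not bound the average length of a whole run. Such averages are the subject of smoothed analysis \cite{st}. The closest result of that type known to us is the $\log(1/\eps)$ bound of \cite{as} for gradient methods in bilinear zero-sum games.

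Here we keep the smoothness assumption of \cite{source} and allow any compact convex set. We first prove that PGMM itself has complexity $\cO(\log(1/\eps))$ for almost every $v$. The same order holds in expectation when $v$ is uniform in a ball of any radius $\sigma>0$, even if the starting point is chosen after $v$. We then add one model step every $n$ iterations. Our main result, Proposition~\ref{prop:main}, shows that the new method retains the guarantees of \cite{source} on every problem and has complexity
\begin{equation}\label{eq:rate}
\cO\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right)
\end{equation}
both for almost every $v$ and in expectation. For almost every $v$, it converges from every starting point to a strict local minimizer. The order \eqref{eq:rate} is optimal among all randomized first-order algorithms. We are not aware of earlier bounds of this kind for \eqref{eq:tilt}.

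These are not worst-case estimates: the exceptional null set may contain $v=0$, and the lower bounds above exclude a uniform logarithmic bound. In the nonconvex case the expectation carries a factor of order $\sigma^{-n}$, which we show to be unavoidable for PGMM. For convex objectives we replace it by a factor at most linear in $n/\sigma$.

Section~\ref{sec:stat} expresses stationarity through a Lipschitz map of $\R^n$. Section~\ref{sec:frame} derives logarithmic bounds for a general class of descent sequences, and Section~\ref{sec:pgmm} places PGMM in that class. The new method is analyzed in Section~\ref{sec:method}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Stationarity conditions and the normal map}\label{sec:stat}
The following assumption, which is that of \cite{source}, holds throughout.

\begin{assumption}\label{ass:f}
The set $\cS$ is nonempty, closed and convex. The function $f$ is bounded below on $\cS$, and $\nabla f$ is $L$-Lipschitz on an open convex set containing $\cS$.
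\end{assumption}

We write $\B(z,r)$ for a closed Euclidean ball and $N(x)$ for the normal cone of $\cS$ at $x$. Recall that $\cP[z]=x$ if and only if $z-x\in N(x)$, and that $\cP$ and $I-\cP$ are nonexpansive. We also use the following fact \cite[Sec.~2]{source}: for $x\in\cS$, $g\in\R^n$ and $t>0$,
\begin{equation}\label{eq:mono}
\|\cP[x-tg]-x\|\ \text{ is nondecreasing in $t$, and its ratio to $t$ is nonincreasing.}
\end{equation}

Fix $\eta>0$ and let $M=L+1/\eta$. For a given $v$ and for $x\in\cS$, put
\[
z(x)=x-\eta\nabla f_v(x),\quad \hat x=\cP[z(x)],\quad
\phi(x)=\|\hat x-x\|,\quad \rho(x)=\sqrt{\eta\,\nabla f_v(x)^T(x-\hat x)} .
\]
As in \cite{source}, $x$ is \emph{$\eps$-stationary} if $\phi(x)\le\eps$, and \emph{stationary} if $\phi(x)=0$. By \eqref{eq:mono}, another choice of $\eta$ changes $\phi$ by a bounded factor. The inequality $(z(x)-\hat x)^T(x-\hat x)\le0$ gives
\[
\phi(x)\le\rho(x).
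\]

The analysis takes place in the variable $z$. We use Robinson's normal map $F$ \cite{robinson} and the lifted objective $\psi$, defined on $\R^n$ by
\[
F(z)=\nabla f(\cP[z])+\frac{z-\cP[z]}{\eta},\qquad \psi(z)=f_v(\cP[z]).
\]
The map $F$ is $M$-Lipschitz and does not depend on $v$. If $F(z)=-v$, then $x=\cP[z]$ is stationary and $z=z(x)$.

\begin{lemma}\label{lem:basic}
Let $x\in\cS$ and $z,z'\in\R^n$. Then:
\begin{enumerate}[i)]
\item $\|F(z(x))+v\|\le M\phi(x)$ and $|f_v(x)-\psi(z(x))|\le M\rho(x)^2$;
\item $\psi(z)-\psi(z')\le\|F(z)+v\|\,\|z-z'\|+\frac L2\|z-z'\|^2$;
\item some $\tilde z\in\B(z(x),\eta L\rho(x))$ satisfies $\psi(\tilde z)\le f_v(x)-\rho(x)^2/(2\eta^2M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F(z(x))+v=\nabla f(\hat x)-\nabla f(x)+(x-\hat x)/\eta$. Smoothness gives $|f_v(\hat x)-f_v(x)|\le\rho(x)^2/\eta+L\phi(x)^2/2$. These two relations prove i).

For ii), let $y=\cP[z]$ and $y'=\cP[z']$. Since $(z-y)^T(y'-y)\le0$,
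\[
f_v(y')-f_v(y)\ge\nabla f_v(y)^T(y'-y)-\tfrac L2\|y'-y\|^2\ge(F(z)+v)^T(y'-y)-\tfrac L2\|y'-y\|^2 .
\]
It remains to use $\|y'-y\|\le\|z'-z\|$.

For iii), let $g=\nabla f_v(x)$, $t=1/M$ and $y=\cP[x-tg]$. The point $y$ minimizes $g^T(\cdot-x)+\|\cdot-x\|^2/(2t)$ on $\cS$. We compare it with the feasible point $x+(t/\eta)(\hat x-x)$ and use $L\le1/t$:
\[
f_v(y)-f_v(x)\le-\frac{t}{\eta^2}\rho(x)^2+\frac{t}{2\eta^2}\phi(x)^2\le-\frac{\rho(x)^2}{2\eta^2M}.
\]
Set $\tilde z=y+(\eta/t)(x-tg-y)$. Then $\cP[\tilde z]=y$ and $\tilde z-z(x)=\eta L(x-y)$. Finally, $\|x-y\|\le\phi(x)$ by \eqref{eq:mono}.
\end{proof}

Neither $\cP$ nor $F$ need be differentiable. However, the Lipschitz map $W=(\cP,F):\R^n\to\R^{2n}$ is nearly affine at most places and scales. To quantify this, define
\[
\delta(z,r)=\min_{\mathcal A\text{ affine}}\ \max_{z'\in\B(z,r)}\|W(z')-\mathcal A(z')\| .
\]
This quantity is monotone under inclusion of balls, and $\delta(z,r)\le(1+M)r$. The next lemma is a known consequence of Dorronsoro's theorem \cite{dorronsoro}. We include the standard Fourier argument for completeness.

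\begin{lemma}\label{lem:dor}
For every ball $Z\subset\R^n$,
\[
\int_Z\int_0^1\left(\frac{\delta(z,r)}{r}\right)^{n+2}\frac{dr}{r}\,dz<\infty .
\]
\end{lemma}
\begin{proof}
After multiplication by a smooth cutoff equal to one on $Z+\B(0,1)$, we may assume that $W$ has compact support and is $\ell$-Lipschitz for some $\ell>0$. Let $W_r$ be its convolution with the Gaussian density of covariance $r^2I$. For $\|u\|\le1$, set
\[
E(z,r,u)=W(z+ru)-W_r(z)-rDW_r(z)u .
\]
The Fourier transform of $E$ in $z$ is $\widehat W(\xi)$ times
$e^{ir\xi^Tu}-e^{-r^2\|\xi\|^2/2}(1+ir\xi^Tu)$. This factor has modulus at most $C\min\{r^2\|\xi\|^2,1\}$. By Plancherel's identity, uniformly in $u$,
\begin{equation}\label{eq:planch}
\int_0^\infty\!\!\int_{\R^n}\frac{\|E(z,r,u)\|^2}{r^2}\,dz\,\frac{dr}{r}\le C'\int_{\R^n}\|\xi\|^2\|\widehat W(\xi)\|^2d\xi<\infty .
\end{equation}

Let $b=\delta(z,r)/r\le\ell$. The function $u\mapsto\|E(z,r,u)\|/r$ is $2\ell$-Lipschitz, and its maximum on $\B(0,1)$ is at least $b$. It is therefore at least $b/2$ within distance $b/(4\ell)$ of a maximizer. Hence the integral of its square over $\B(0,1)$ is at least $cb^{n+2}$, with $c=c(n,\ell)>0$. Integrating \eqref{eq:planch} in $u$ proves the claim.
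\end{proof}

\begin{definition}
A vector $v$ is \emph{regular} if, at every solution $z$ of $F(z)=-v$, the map $W$ is differentiable, the matrix $DF(z)$ is invertible, and $\int_0^1(\delta(z,r)/r)^{n+2}\,dr/r<\infty$.
\end{definition}

\begin{proposition}\label{prop:regular}
Lebesgue almost every $v\in\R^n$ is regular.
\end{proposition}
\begin{proof}
By Rademacher's theorem and Lemma~\ref{lem:dor}, the points where $W$ is not differentiable or the integral diverges form a null set. Its image under the Lipschitz map $F:\R^n\to\R^n$ is null. The area formula \cite[Ch.~3]{eg} gives $\operatorname{vol}F(U)\le\int_U|\det DF|$ for measurable $U$. Thus the image of $\{\det DF=0\}$ is null as well.
\end{proof}

\section{A general descent framework and its complexity bounds}\label{sec:frame}
For a sequence $\{x_k\}\subseteq\cS$, write $f_k=f_v(x_k)$, $z_k=z(x_k)$, $\phi_k=\phi(x_k)$ and $\rho_k=\rho(x_k)$, with $f_{-1}=f_0$. The bounds in this section rest on a decrease condition that spans two iterations.

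\begin{assumption}\label{ass:dec}
There is $\kappa>0$, independent of $v$ and $x_0$, such that for all $k\ge0$
\[
f_{k+1}\le f_k\qquad\text{and}\qquad f_{k-1}-f_{k+1}\ge\kappa\rho_k^2 .
\]
\end{assumption}

As in \cite{source}, $k_\eps$ is the first index with $\phi_k\le\eps$, and $ni_\eps$ is the number of indices with $\phi_k>\eps$ over the entire run. We shall bound the number $nr_\eps$ of indices with $\rho_k>\eps$, which dominates both. Summing the decrease condition gives
\begin{equation}\label{eq:worst}
k_\eps\le ni_\eps\le nr_\eps\le\frac{2(f_0-\inf_kf_k)}{\kappa}\,\eps^{-2}.
\end{equation}

The improvement comes from applying the same summation locally. Nearly stationary points that are close to each other have nearly equal values, as in the quantitative Sard theorem \cite{yomdin}. A descent sequence can therefore visit only a few of them.

\begin{lemma}\label{lem:pack}
Let Assumption~\ref{ass:dec} hold, and let $c\in\R^n$, $K\ge1$ and $0<t<s$. The number of indices with $t<\rho_k\le s$ and $z_k\in\B(c,Ks)$ is at most $2+12MK^2s^2/(\kappa t^2)$.
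\end{lemma}
\begin{proof}
Let $k_1<\dots<k_m$ be such indices. By Lemma~\ref{lem:basic} i) and ii),
\[
f_{k_1}-f_{k_m}\le2Ms^2+2MKs^2+2LK^2s^2\le6MK^2s^2 .
\]
Sum the decrease condition over $k_2,\dots,k_{m-1}$. Each difference $f_k-f_{k+1}$ occurs at most twice, so $(m-2)\kappa t^2\le2(f_{k_1}-f_{k_m})$.
\end{proof}

In statements about expectations, $\cS$ is compact with diameter $D$, and $v$ is uniform in $\B(0,\sigma)$. The notation $\E[nr_\eps]\le b$ means that one measurable function of $v$, with mean at most $b$, bounds $nr_\eps$ for all the sequences under consideration. In particular, $x_0$ may depend on $v$ in any way. Set
\[
\Delta=\max_\cS f-\min_\cS f+\sigma D,\qquad R=\eta(MD+\sigma),\qquad \Gamma=\left(\frac{6MR}{\sigma}\right)^n .
\]

\begin{proposition}\label{prop:mean}
Let $\cS$ be compact and let Assumption~\ref{ass:dec} hold. For $0<\eps<R$,
\[
\E[nr_\eps]\le\frac{2\Delta}{\kappa R^2}+\left(2+\frac{48M}{\kappa}\right)\Gamma\left\lceil\log_2\frac R\eps\right\rceil .
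\]
\end{proposition}
\begin{proof}
Fix $\bar x\in\cS$. For all $x\in\cS$ and $\|v\|\le\sigma$, the point $z(x)$ lies in the ball $Z=\B(\bar x-\eta\nabla f(\bar x),R)$. For $s\le R$, fix a maximal subset $\mathcal N_s\subset Z$ whose points, called \emph{nodes}, are at distance at least $s$ from each other. Each point of $Z$ is within $s$ of a node, and a comparison of volumes gives $|\mathcal N_s|\le(3R/s)^n$.

Call $c\in\mathcal N_s$ \emph{active} if $\|F(c)+v\|\le2Ms$. Since $F(c)$ does not depend on $v$,
\begin{equation}\label{eq:active}
\Pr[c\text{ is active}]\le(2Ms/\sigma)^n,\qquad \E[\text{number of active nodes in }\mathcal N_s]\le\Gamma .
\end{equation}
If $\rho_k\le s$, every node within $s$ of $z_k$ is active, by Lemma~\ref{lem:basic} i). By Lemma~\ref{lem:pack}, each active node accounts for at most $2+48M/\kappa$ indices with $s/2<\rho_k\le s$.

Sum over $s=R,R/2,\dots$ as long as $s>\eps$. The indices with $\rho_k>R$ are bounded by \eqref{eq:worst}.
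\end{proof}

For convex objectives, the exponential factor $\Gamma$ can be avoided. Let $\omega$ be the average of $\max_{x\in\cS}\theta^Tx$ over unit vectors $\theta$, so that $\omega\le D/2$. For an $\ell_1$-ball of radius $r$, as in the regression problems of \cite{source}, one has $n\omega=\cO(r\sqrt{n\log(2n)})$.

\begin{proposition}\label{prop:convex}
In the setting of Proposition~\ref{prop:mean}, let $f$ be convex on $\cS$. Then
\[
\E[nr_\eps]\le\frac{2\Delta}{\kappa R^2}+\left(1+\frac{8M}{\kappa}+\frac{112M^2}{\kappa}\,\frac{n\omega}{\sigma}\right)\left\lceil\log_2\frac R\eps\right\rceil .
\]
\end{proposition}
\begin{proof}
The function $h(w)=\max_{x\in\cS}\{w^Tx-f(x)\}$ is convex, its subgradients lie in $\cS$, and $\min_\cS f_v=-h(-v)$. For a minimizer $x_v$ of $f_v$, let $H(y)=h(y-v)-h(-v)-x_v^Ty$. Then $H$ is convex and nonnegative, and $H(0)=0$.

Suppose that $\rho(x)\le s$, and put $u=F(z(x))+v$, so that $\|u\|\le Ms$. Since $u-v\in\nabla f(\hat x)+N(\hat x)$, the point $\hat x$ attains the maximum defining $h(u-v)$. In particular, $u^T\hat x\le h(2u-v)-h(u-v)$. Therefore
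\[
f_v(\hat x)-\min_\cS f_v=u^T\hat x-h(u-v)+h(-v)\le H(2u)-2H(u)\le H(2u).
\]
Let $G$ be a standard Gaussian vector, and define $h_t(w)=\E_G\,h(w+tG)$. For a unit vector $\theta$, Jensen's inequality conditional on $\theta^TG$ gives
\[
\E_GH(tG)\ge\E_GH\big(t(\theta^TG)\theta\big)\ge\Pr[\theta^TG\ge1]\,H(t\theta)\ge H(t\theta)/7 .
\]
Since $H$ is nondecreasing along rays, the choice $t=2Ms$ and Lemma~\ref{lem:basic} i) yield
\begin{equation}\label{eq:gap}
f_v(x)-\min_\cS f_v\le Ms^2+7\big(h_{2Ms}(-v)-h(-v)\big).
\end{equation}

For $t>0$ we have $\partial_th_t=t\operatorname{div}\nabla h_t$ and $\nabla h_t\in\cS$. By the divergence theorem, the average of $\operatorname{div}\nabla h_t$ over $\B(0,\sigma)$ is at most $n\omega/\sigma$. The right-hand side of \eqref{eq:gap} thus has mean at most $Ms^2+14M^2s^2n\omega/\sigma$.

If $m\ge1$ indices satisfy $s/2<\rho_k\le s$ and $k_1$ is the first, then $(m-1)\kappa s^2/4\le2(f_{k_1}-\min_\cS f_v)$. Apply \eqref{eq:gap} at $x_{k_1}$, take expectations, and sum over $s$ as before.
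\end{proof}

We next consider a single regular $v$. Compactness of $\cS$ can now be replaced by boundedness of the sequence. The proof follows the error bound argument of \cite{lt}.

\begin{proposition}\label{prop:ae}
Let $v$ be regular. Let $\{x_k\}$ be bounded, satisfy Assumption~\ref{ass:dec}, and have $x_{k+1}-x_k\to0$. Then $\{x_k\}$ converges R-linearly to a stationary point $x^*$, and $nr_\eps=\cO(\log(1/\eps))$. Moreover, with $z^*=z(x^*)$, there is $K\ge1$ such that for all large $k$
\begin{equation}\label{eq:eb}
\|z_k-z^*\|\le K\rho_k,\qquad\|x_k-x^*\|\le K\rho_k,\qquad0\le f_k-f_v(x^*)\le K\rho_k^2 .
\end{equation}
\end{proposition}
\begin{proof}
The values $f_k$ are bounded, so $\rho_k\to0$ and $F(z_k)\to-v$. Let $Z$ be a closed ball containing all $z_k$, and let $Z^*=Z\cap F^{-1}(-v)$. This set is compact and nonempty.

By regularity, near each $z^*\in Z^*$ we have $\|F(z)+v\|\ge c\|z-z^*\|$ for some $c>0$. Hence $Z^*$ is finite. On the rest of $Z$, the function $\|F+v\|$ is bounded away from zero. It follows that $\operatorname{dist}(z_k,Z^*)=\cO(\|F(z_k)+v\|)=\cO(\rho_k)$.

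Since $z_{k+1}-z_k\to0$, the sequence $\{z_k\}$ converges to a single $z^*\in Z^*$. The point $x^*=\cP[z^*]$ is stationary, and $\|x_k-x^*\|\le\phi_k+\|z_k-z^*\|$. Together with Lemma~\ref{lem:basic} i) and ii), this proves \eqref{eq:eb}.

Put $a_k=f_k-f_v(x^*)$. For large $k$, we have $a_{k+1}\le a_k\le(K/\kappa)(a_{k-1}-a_{k+1})$, and so $a_{k+1}\le Ka_{k-1}/(K+\kappa)$. As $\kappa\rho_k^2\le a_{k-1}$, both $\rho_k$ and $\|x_k-x^*\|$ tend to zero R-linearly.
\end{proof}

\section{Projected gradient steps with momentum}\label{sec:pgmm}
We now apply PGMM \cite[Algorithm~2]{source} to $f_v$, with parameters satisfying the conditions of the main result of \cite{source}. In particular, $\eta$ and $\eta_k$ belong to a fixed interval $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$. At a stationary iterate we set $x_{k+1}=x_k$ instead of stopping.

Let $g_k=\nabla f_v(x_k)$, and let $\hat d_k,\hat s_k$ be given by \eqref{eq:dirs} for $f_v$. If $\hat s_k=0$, the method takes $d_k=\hat d_k$. Otherwise, $(\alpha_k,\beta_k)$ minimizes
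\begin{equation}\label{eq:model2}
g_k^T(\alpha\hat d_k+\beta\hat s_k)+\tfrac12(\alpha,\beta)H_k(\alpha,\beta)^T
\end{equation}
over the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$. The symmetric matrix $H_k$ makes \eqref{eq:model2} agree with $f_v(x_k+\alpha\hat d_k+\beta\hat s_k)-f_k$ at three points. As in the implementation of \cite{source}, we take these to be fixed points of the triangle that determine $H_k$ uniquely, such as $(\frac12,0)$, $(0,\frac12)$ and $(\frac12,\frac12)$.

If the resulting direction fails a descent test, $H_k$ is modified and \eqref{eq:model2} is minimized again. For two input parameters $\hat\nu_1\le\hat\nu_2$, the modification clips $(H_k)_{11}$ to $[\hat\nu_1\|\hat d_k\|^2,\hat\nu_2\|\hat d_k\|^2]$ and replaces $(H_k)_{22}$ by $\max\{(H_k)_{22},\hat\nu_1\|\hat s_k\|^2\}$. It does not increase $|(H_k)_{12}|$.

It is proved in \cite[Secs.~3 and 5]{source} that the Armijo search ends after a bounded number of trials, with $\mu_k\le1$, and that
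\begin{equation}\label{eq:known}
g_k^Td_k\le-c_1\|d_k\|^2,\qquad g_k^Td_k\le-c_2\phi_k^2,\qquad f_k-f_v(x_k+\mu_kd_k)\ge c_3|g_k^Td_k| .
\end{equation}
The bound on the trials and the constants $c_1,c_2,c_3>0$ depend only on $L$ and the input parameters.

\begin{remark}
The inequalities \eqref{eq:known} alone do not give a logarithmic bound. Take $f(x)=x$, $\cS=[0,1]$, $\eta=2$ and $x_0=1/2$. For all $|v|\le1/2$, the iteration $x_{k+1}=x_k-x_k^2$ satisfies \eqref{eq:known}, yet $ni_\eps$ is of order $1/\eps$. We must therefore also use the model \eqref{eq:model2}.
\end{remark}

For later use we allow \emph{restarts}. A restart replaces $x_{k+1}$ by a feasible point of smaller value and sets $\hat s_{k+1}=0$.

\begin{lemma}\label{lem:pgmm}
The iterates of PGMM, with or without restarts, satisfy Assumption~\ref{ass:dec}. The constant $\kappa$ depends only on $L$, the input parameters and the interpolation points.
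\end{lemma}
\begin{proof}
The values are nonincreasing, and there is nothing else to prove at a stationary iterate. Otherwise let $Q_k=\|\hat d_k\|^2+\|\hat s_k\|^2$, and let $C$ denote constants with the stated dependence.

If $\hat s_k\ne0$, the entries of the interpolated matrix solve a fixed nonsingular linear system. By smoothness, its right-hand sides have modulus at most $LQ_k/2$. Hence all entries of $H_k$ have modulus at most $CQ_k$, both before and after the modification. Comparing the minimizer of \eqref{eq:model2} with the vertex $(1,0)$ gives
\[
-g_k^T\hat d_k\le|g_k^Td_k|+CQ_k .
\]
This also holds when $\hat s_k=0$. Next, $\hat d_k$ minimizes $g_k^Td+\|d\|^2/(2\eta_k)$ over $\cS-x_k$. Comparison with $\hat x_k-x_k$ yields
\[
\frac{\rho_k^2}{\eta}\le-g_k^T\hat d_k+\frac{\phi_k^2}{2\eta_{\min}} .
\]
By \eqref{eq:mono}, $\|\hat d_k\|\le(\eta_{\max}/\eta)\phi_k$. Combining these estimates with \eqref{eq:known}, we obtain
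\[
\rho_k^2\le C(f_k-f_{k+1})+C\|\hat s_k\|^2 .
\]
If $\hat s_k\ne0$, then $x_k$ was produced by \eqref{eq:update}. In that case \eqref{eq:known} gives
$\|\hat s_k\|^2\le\|x_k-x_{k-1}\|^2\le\|d_{k-1}\|^2\le C(f_{k-1}-f_k)$.
\end{proof}

\begin{proposition}\label{prop:pgmm}
Let $\cS$ be compact, and apply PGMM to \eqref{eq:tilt}. Then $\E[ni_\eps]=\cO(\log(1/\eps))$, with the bound of Proposition~\ref{prop:mean}, and with that of Proposition~\ref{prop:convex} if $f$ is convex. For almost every $v$ and every starting point, the whole sequence converges R-linearly to a stationary point, and $ni_\eps=\cO(\log(1/\eps))$. The same orders hold for $k_\eps$ and for the evaluations and projections made in the first $k_\eps$ iterations.
\end{proposition}
\begin{proof}
By \eqref{eq:known}, $x_{k+1}-x_k\to0$. Each iteration makes a bounded number of evaluations and projections. The claims now follow from Lemma~\ref{lem:pgmm}, Proposition~\ref{prop:regular} and the results of Section~\ref{sec:frame}.
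\end{proof}

\section{A projected gradient method with momentum of optimal order}\label{sec:method}
Proposition~\ref{prop:mean} pays a constant expected price for each halving of $\rho$. To do better, a method must cross many scales in one step. Lemma~\ref{lem:dor} makes this possible, because an affine approximation of $W$ yields a quadratic approximation of $\psi$.

\begin{lemma}\label{lem:model}
Let $b=F(z)+v$ satisfy $\|b\|\le Mr$. Let $A,B\in\R^{n\times n}$ be such that
\[
\|W(z+u)-W(z)-(Au,Bu)\|\le\theta\qquad\text{for all }\|u\|\le r .
\]
Then $q(u)=(b+\frac12Bu)^TAu$ satisfies
\[
|\psi(z+u)-\psi(z)-q(u)|\le\theta\big((1+3M)r+2\theta\big)\qquad\text{for all }\|u\|\le r .
\]
\end{lemma}
\begin{proof}
The curve $p(t)=\cP[z+tu]$ is Lipschitz, with $\|p'\|\le r$ almost everywhere. For fixed $t$, the function $s\mapsto(z+tu-p(t))^Tp(s)$ is maximal at $s=t$. Thus $(z+tu-p(t))^Tp'(t)=0$ for almost every $t$, and
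\[
\psi(z+u)-\psi(z)=\int_0^1\big(F(z+tu)+v\big)^Tp'(t)\,dt .
\]
Write $F(z+tu)+v=b+tBu+E_1(t)$ and $p(t)=p(0)+tAu+E_2(t)$. Then $\|E_1\|,\|E_2\|\le\theta$ and $E_2(0)=0$. Integration by parts gives
\[
\psi(z+u)-\psi(z)-q(u)=\int_0^1E_1^Tp'\,dt+(b+Bu)^TE_2(1)-\int_0^1(Bu)^TE_2\,dt .
\]
The claim follows from $\|b\|\le Mr$ and $\|Bu\|\le Mr+\theta$.
\end{proof}

A model of this form, built from generalized Jacobians, is used in the normal map trust-region method of Ouyang and Milzarek \cite{om}. Since $W$ need not be semismooth, we build it from finite differences, on a radius slightly larger than $\rho$. The method works in \emph{cycles}:
\begin{enumerate}[(a)]
\item it performs $n$ iterations of PGMM;
\item among the $n$ indices of the cycle it selects one with the largest $\rho_k$, called the \emph{pivot};
\item it minimizes a model of $\psi$ around the pivot, and restarts from the resulting point if that point is better.
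\end{enumerate}
Algorithm~\ref{alg} gives the details, with $e_1,\dots,e_n$ the coordinate vectors. Note that $F+v$ is the normal map of $f_v$. The algorithm therefore accesses only $f_v$, $\nabla f_v$ and $\cP$, and it needs no knowledge of $v$, $\sigma$, $L$ or $\eps$. Its subproblem is a classical trust-region problem over a Euclidean ball.

\begin{algorithm}[htbp]
\caption{\texttt{PGMM with model steps}}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in\cS$ and the parameters of PGMM. Set $x_{-1}=x_0$ and $a=1/(6n+12)$.
\For{$k=0,1,\dots$}
\State Compute $z_k$ and $\rho_k$, and obtain $x_{k+1}$ by one iteration of PGMM
\If{$n$ divides $k+1$}
\State Choose $j\in\{k-n+1,\dots,k\}$ with the largest $\rho_j$
\State Set $r=\rho_j\,[\log(e+1/\rho_j)]^a$ if $\rho_j>0$, and $r=1/(k+1)$ otherwise
\State Define $A,B$ by $(Ae_i,Be_i)=\big(W(z_j+re_i)-W(z_j)\big)/r$ for $i=1,\dots,n$
\State Compute $\bar u\in\arg\min_{\|u\|\le r}\,(F(z_j)+v+\frac12Bu)^TAu$, and set $y=\cP[z_j+\bar u]$
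\If{$f_v(y)<f_v(x_{k+1})$}
\State Replace $x_{k+1}$ by $y$, and set $\hat s_{k+1}=0$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The finite differences reproduce affine maps exactly. Subtract a best affine approximation from $W$ and use $\|u\|_1\le\sqrt n\,r$. This shows that Lemma~\ref{lem:model} applies at $z_j$ with $\theta=(2+2\sqrt n)\delta(z_j,r)$. Its condition on $b$ holds because $r\ge\rho_j$. Since $\delta(z_j,r)\le(1+M)r$, each cycle ends with
\begin{equation}\label{eq:step}
f_{k+1}\le f_v(y)\le\min_{\B(z_j,r)}\psi+C_0\,r\,\delta(z_j,r),
\end{equation}
where $C_0$ depends only on $n$ and $M$.

For the analysis, given $\eps$, we set
\[
J=\log(1/\eps),\qquad\lambda=J^{a/4},\qquad\text{so that}\qquad\lambda^{12n+24}=\sqrt J .
\]
We call a pair $(c,s)\in\R^n\times(0,\infty)$ \emph{flat} if $\delta(c,3\lambda^4s)\le\lambda^{-7}s$, and \emph{rough} otherwise.

\begin{lemma}\label{lem:band}
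Let $K\ge1$, and let $\eps$ be below a threshold depending only on $K$, $n$, $L$ and $\eta$. Given $c\in\R^n$ and $0<s\le e^{-\sqrt J}$, consider the pivots $j$ with
\[
\max\{\eps,s/\lambda\}<\rho_j\le s,\qquad z_j\in\B(c,Ks).
\]
There are at most $2+12MK^2\lambda^2/\kappa$ of them. If $(c,s)$ is flat, there is at most one.
\end{lemma}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:pgmm} and~\ref{lem:pack}. Suppose that $(c,s)$ is flat and that $j<j'$ are two such pivots. Since $\sqrt J\le\log(e+1/\rho_j)\le2J$, the radius used at $j$ satisfies
\[
\lambda s\le r\le2\lambda^4s .
\]
For large $\lambda$, we thus have $\B(z_j,r)\subseteq\B(c,3\lambda^4s)$, and hence $r\,\delta(z_j,r)\le2\lambda^{-3}s^2$.

Let $\tilde z$ be given by Lemma~\ref{lem:basic} iii) at $x_{j'}$. For large $\lambda$, $\|\tilde z-z_j\|\le(2K+\eta L)s\le r$. The index $j'$ belongs to a later cycle, so \eqref{eq:step} gives
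\[
f_{j'}\le\psi(\tilde z)+2C_0\lambda^{-3}s^2\le f_{j'}-\frac{\lambda^{-2}s^2}{2\eta^2M}+2C_0\lambda^{-3}s^2 .
\]
This is impossible when $\lambda>4C_0\eta^2M$.
\end{proof}

We can now prove the main result. Recall that $k_\eps\le ni_\eps\le nr_\eps$.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass:f} hold, let $\{x_k\}$ be generated by Algorithm~\ref{alg} on problem \eqref{eq:tilt}, and let $J=\log(1/\eps)$.
\begin{enumerate}[i)]
\item Whenever $f_v$ is bounded below on $\cS$, and in particular for $v=0$, we have
\[
nr_\eps\le\frac{2(f_0-\inf_\cS f_v)}{\kappa}\,\eps^{-2},
\]
with $\kappa$ independent of $n$. Every accumulation point is stationary.
\item If $\cS$ is compact and $v$ is uniform in $\B(0,\sigma)$, then, as $\eps\to0$,
\[
\E[nr_\eps]\le24n(n+2)\,\Gamma\,\frac{J}{\log J}+\cO(\sqrt J).
\]
\item For every regular $v$, hence for almost every $v$, each bounded run converges to a strict local minimizer $x^*$ of \eqref{eq:tilt}. As $\eps\to0$,
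\[
nr_\eps\le24n(n+2)\,\frac{J}{\log J}+\cO(\sqrt J),
\]
and $\|x_k-x^*\|\le k^{-k/(25n(n+2))}$ for all large $k$.
\end{enumerate}
The remainder in ii) depends on $f$, $\cS$, $\sigma$ and the parameters. The one in iii) depends on the problem and the run. The first $k$ iterations make $\cO(k)$ function evaluations, gradient evaluations and projections, with a constant independent of $n$ and $v$.
\end{proposition}
\begin{proof}
A model step makes $\cO(n)$ evaluations and projections and occurs once in $n$ iterations. This proves the last claim. Part i) follows from Lemma~\ref{lem:pgmm}, from \eqref{eq:worst} and from the continuity of $\phi$.

\emph{Common estimates.} By the choice of pivots, $nr_\eps$ is at most $n$ times the number of pivots with $\rho_j>\eps$. Put $s_i=e^{-\sqrt J}\lambda^{-i}$, and keep the indices $i\ge0$ for which $s_i>\eps$. The \emph{bands} $(s_i/\lambda,s_i]$ cover $(\eps,e^{-\sqrt J}]$, and their number is at most
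\begin{equation}\label{eq:bands}
1+\frac{J}{\log\lambda}=1+24(n+2)\frac{J}{\log J}.
\end{equation}
For small $\eps$, the intervals $I_i=[4\lambda^4s_i,8\lambda^4s_i]$ are disjoint and lie in $(0,1)$. If $(c,s_i)$ is rough, monotonicity of $\delta$ gives
\begin{equation}\label{eq:rough}
\frac{\delta(z,r)}{r}\ge\frac{\lambda^{-11}}{8}\qquad\text{for all }z\in\B(c,s_i/2),\ r\in I_i .
\end{equation}

\emph{Part ii).} By Proposition~\ref{prop:mean}, the expected number of pivots with $\rho_j>e^{-\sqrt J}$ is $\cO(\sqrt J)$. Assign each pivot in band $i$ with $\rho_j>\eps$ to a node $c\in\mathcal N_{s_i}$ within $s_i$ of $z_j$. This node is active.

Apply Lemma~\ref{lem:band} with $K=1$. A node with $(c,s_i)$ flat receives at most one pivot. By \eqref{eq:active}, these nodes contribute at most $\Gamma$ per band in expectation.

Let $m_i$ be the number of nodes $c\in\mathcal N_{s_i}$ with $(c,s_i)$ rough. This number does not depend on $v$. For fixed $i$, the balls $\B(c,s_i/2)$ have disjoint interiors. Hence \eqref{eq:rough} and Lemma~\ref{lem:dor}, applied to $Z+\B(0,1)$, imply
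\[
\sum_im_is_i^n=\cO\big(\lambda^{11(n+2)}\big).
\]
Each of these nodes receives $\cO(\lambda^2)$ pivots, and it is active with probability at most $(2Ms_i/\sigma)^n$. Their total expected contribution is $\cO(\lambda^{11n+24})=\cO(\sqrt J)$. Together with \eqref{eq:bands}, this proves ii).

\emph{Part iii), complexity.} On a bounded run $\rho_k\to0$, and the PGMM steps tend to zero by \eqref{eq:known}. The radii tend to zero too, and $\|y-x_j\|\le r+\phi_j$. Thus $x_{k+1}-x_k\to0$, and Proposition~\ref{prop:ae} applies. Let \eqref{eq:eb} hold for $k\ge k_0$.

By that proposition, only $\cO(\sqrt J)$ pivots have $j<k_0$ or $\rho_j>e^{-\sqrt J}$. Every other pivot in band $i$ satisfies $z_j\in\B(z^*,Ks_i)$, so Lemma~\ref{lem:band} applies with $c=z^*$. By regularity and \eqref{eq:rough} at $z=z^*$, only $\cO(\lambda^{11(n+2)})$ of the pairs $(z^*,s_i)$ are rough. Their bands contain $\cO(\lambda^{11n+24})=\cO(\sqrt J)$ pivots with $\rho_j>\eps$ in total. Each remaining band contains at most one. The bound on $nr_\eps$ follows from \eqref{eq:bands}.

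Given a large $k$, choose $\eps$ so that $J=2k\log k/(49n(n+2))$. Then $nr_\eps\le(48/49+o(1))k<k-k_0$, so some $l\in[k_0,k)$ has $\rho_l\le\eps$. By Assumption~\ref{ass:dec} and \eqref{eq:eb},
\[
\kappa\rho_k^2\le f_{k-1}-f_v(x^*)\le f_l-f_v(x^*)\le K\eps^2 .
\]
Hence $\|x_k-x^*\|=\cO(e^{-J})$. The stated rate follows because $2/49>1/25$.

\emph{Part iii), local minimality.} Let $A_*=D\cP(z^*)$ and $B_*=DF(z^*)$. Lemma~\ref{lem:model} at $z^*$, where $b=0$, gives
\[
\psi(z^*+u)=f_v(x^*)+\tfrac12(B_*u)^TA_*u+o(\|u\|^2).
\]
Along the pivots, $\|z_j-z^*\|\le K\rho_j=o(r)$. Eventually, therefore, $\B(z^*,r/2)\subseteq\B(z_j,r)\subseteq\B(z^*,2r)$, and differentiability gives $\delta(z_j,r)=o(r)$. By \eqref{eq:step}, $f_v(x^*)\le\min_{\B(z^*,r/2)}\psi+o(r^2)$. Consequently,
\begin{equation}\label{eq:psd}
(B_*u)^TA_*u\ge0\qquad\text{for all }u\in\R^n .
\end{equation}

Suppose that $x^*$ is not a strict local minimizer. Then, for each $i\ge1$, the function $f_v$ has a minimizer $y_i\ne x^*$ on $\cS\cap\B(x^*,1/i)$. The interior of this ball meets $\cS$, so the normal cone of the intersection is the sum of the two normal cones. Thus there are $\tau_i\ge0$ and $w_i\in N(y_i)$ with
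\[
\nabla f_v(y_i)+\tau_i(y_i-x^*)+w_i=0 .
\]
Since $-\nabla f_v(x^*)\in N(x^*)$, monotonicity of $N$ gives $\tau_i\le L$.

Put $\zeta_i=y_i+\eta w_i$ and $t_i=\|y_i-x^*\|$. Then
\[
\cP[\zeta_i]=y_i,\qquad F(\zeta_i)+v=-\tau_i(y_i-x^*),\qquad\|\zeta_i-z^*\|\le(1+2\eta L)t_i .
\]
Along a subsequence, $(\zeta_i-z^*)/t_i\to u$ and $\tau_i\to\tau\ge0$. Differentiability at $z^*$ gives $\|A_*u\|=1$ and $B_*u=-\tau A_*u$. As $B_*$ is invertible, $\tau>0$. Hence $(B_*u)^TA_*u=-\tau<0$, which contradicts \eqref{eq:psd}.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $x^{(i)}$ denotes the $i$-th coordinate of $x$. We first show that, for PGMM, the expected bound of Proposition~\ref{prop:pgmm} has the correct dependence on $\eps$ and on $\sigma$.

\begin{proposition}
Let $n\ge2$, $\cS=[-1,1]^n$ and $\sigma=1/m$ for an integer $m\ge2$. There is an objective $f$, with $L$ independent of $m$, and a choice of $x_0$ as a function of $v$, such that PGMM satisfies
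\[
\liminf_{\eps\to0}\frac{\E[k_\eps]}{\log(1/\eps)}\ge\frac{c_n}{\eta_{\max}}\,\sigma^{-n},
\]
where $c_n>0$ depends only on $n$.
\end{proposition}
\begin{proof}
Fix a smooth function $\chi$ with $\chi(t+1)=\chi(t)+1$ and $\chi=0$ on $[-1/4,1/4]$. Let
\[
f(x)=\sum_{i=2}^n\Big(m^{-2}\sin^2(\pi mx^{(i)})+m^{-i}x^{(1)}\chi(mx^{(i)})\Big).
\]
Its Hessian is bounded on $(-2,2)^n$, uniformly in $m$.

If $v^{(1)}\in[-\sigma/2,0]$, write $-v^{(1)}=\sum_{i=2}^nj_im^{-i}+s$, with digits $j_i\in\{0,\dots,m-1\}$ and $0\le s<m^{-n}$. Take $x_0^{(1)}=0$. For $i\ge2$, since $|v^{(i)}|\le1/m$, we can choose $x_0^{(i)}$ with
\[
|mx_0^{(i)}-j_i|<1/4,\qquad(\pi/m)\sin(2\pi mx_0^{(i)})=-v^{(i)} .
\]
Then $\nabla f_v=-se_1$ along the line $x_0+\R e_1$, and the iterates stay on this line. As $\alpha_k+\beta_k\le1$, induction shows that each step has length at most $\eta_{\max}s$. Thus $\phi_k=\eta s$ whenever $(k+1)\eta_{\max}s\le1$. It follows that $k_\eps\ge\lfloor1/(\eta_{\max}s)\rfloor$ if $s>\eps/\eta$.

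On $[-\sigma/2,0]$, the density of $v^{(1)}$ is at least $c'_nm$ for some $c'_n>0$. This interval contains $\lfloor m^{n-1}/2\rfloor$ full periods of $s$. Therefore
\[
\E[k_\eps]\ge c_nm^n\int_{\eps/\eta}^{m^{-n}}\left\lfloor\frac1{\eta_{\max}s}\right\rfloor ds ,
\]
and the claim follows.
\end{proof}

We finally prove that the order in Proposition~\ref{prop:main} ii) and iii) cannot be improved by any first-order method. An algorithm may know $\cS$ and $v$, use random bits, and compute projections for free. It learns about $f$ by querying values and gradients. An output point counts as a query, and a run that stops is extended by repeating its last query.

\begin{proposition}\label{prop:lower}
Let $\cS$ be compact and convex with nonempty interior, and let $v$ be uniform in $\B(0,\sigma)$. For every randomized algorithm there is a strongly convex $f$, with $L$ depending only on $\cS$ and $\sigma$, such that the following holds with probability at least $1/2$. For all sufficiently small $\eps$, none of the first
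\[
\frac{\log(1/\eps)}{7\log\log(1/\eps)}
\]
queries is $\eps$-stationary for \eqref{eq:tilt}.
\end{proposition}
\begin{proof}
After a translation, $\B(0,r_0)\subseteq\cS$ for some $r_0>0$. Put $\theta=3\sigma/r_0$. For an integer $K\ge2$ to be chosen, let $\ell_1=1$ and $\ell_{i+1}=\ell_i/(Ki^6)$.

Let $\xi_i$ be a random step function, constant on each interval $[p\ell_i,(p+1)\ell_i)$ with $p\in\mathbb Z$. All its values, over all $i$ and $p$, are independent and uniform in $[-1,1]$. Define
\[
h(t)=t+\sum_{i\ge1}\frac{\ell_i}{8\pi i^2}\,\xi_i(t)\sin\frac{2\pi t}{\ell_i},\qquad
f(x)=\theta\int_0^{x^{(1)}}h^{-1}(s)\,ds+\frac\theta2\sum_{i=2}^n(x^{(i)})^2 .
\]
The $i$-th summand of $h$ is continuous and $1/(4i^2)$-Lipschitz. So all difference quotients of $h$ lie in $[1/2,3/2]$, and $h(0)=0$. Consequently $f$ is $(2\theta/3)$-strongly convex, with $L=2\theta$.

Let $w=-v^{(1)}/\theta$. The unconstrained minimizer $x^*$ of $f_v$ has first coordinate $h(w)$ and norm at most $r_0/2$, so it lies in $\cS$. For $x\in\cS$ we have $F(z(x))+v\in\nabla f_v(\hat x)+N(\hat x)$. Strong convexity and Lemma~\ref{lem:basic} i) then give
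\begin{equation}\label{eq:sc}
\|x-x^*\|\le\left(1+\frac{3M}{2\theta}\right)\phi(x).
\end{equation}

The variable $w$ has bounded support and bounded density. Hence there is $\tau>0$, independent of $K$, such that with probability at least $3/4$
\begin{equation}\label{eq:good}
|\sin(2\pi w/\ell_i)|\ge\tau/i^2\qquad\text{for all }i\ge1 .
\end{equation}
Indeed, the $i$-th inequality fails with probability $\cO(\tau/i^2)$. Fix a vector $v$ satisfying \eqref{eq:good}, and fix the random bits of the algorithm.

Let $T_i$ be the closed grid interval of length $\ell_i$ containing $w$, and let $X_i=h(T_i)$. These intervals are nested. Consider the effect of changing the single coefficient $\xi_i(w)$. The corresponding sine wave vanishes at the endpoints of $T_i$ and has zero integral on $T_i$. Therefore $X_1,\dots,X_i$ do not change, and neither do $h(t)$ and $\int_0^th$ for $t\notin T_i$. Since $\int_0^{h(t)}h^{-1}=th(t)-\int_0^th$, the function $f$ does not change on the open set $\{x:x^{(1)}\notin X_i\}$.

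Let $\mathcal E_i$ be the event that, for each $k\le i$, the $k$-th query has first coordinate outside $X_{k+1}$. By the preceding paragraph, the event $\mathcal E_{i-1}$ does not depend on $\xi_i(w)$. On this event, the $i$-th query does not depend on it either.

Condition on all other coefficients. By \eqref{eq:good}, $h(w)$ is then uniform on an interval of length at least $\tau\ell_i/(4\pi i^4)$. Every point of $X_{i+1}$ is within $3\ell_{i+1}/2$ of $h(w)$. Thus
\[
\Pr[\mathcal E_{i-1}\setminus\mathcal E_i]\le\frac{12\pi i^4\ell_{i+1}}{\tau\ell_i}=\frac{12\pi}{\tau Ki^2}.
\]
Choose $K$ so that these bounds sum to at most $1/4$. Then \eqref{eq:good} and all the events $\mathcal E_i$ hold together with probability at least $1/2$. By Fubini's theorem, the same is true for some fixed choice of the coefficients, that is, for one objective $f$.

On this event, the distance from the $k$-th query to $x^*$ is at least
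\[
\frac12\operatorname{dist}(w,\partial T_{k+1})\ge\frac{\tau\ell_{k+1}}{4\pi(k+1)^2}=\frac{\tau K^{-k}(k!)^{-6}}{4\pi(k+1)^2}\ge\exp\big(-6k\log k-\cO(k)\big).
\]
Let $J=\log(1/\eps)$ and $k\le J/(7\log J)$. The last expression is then at least $\exp(-(6/7+o(1))J)$. By \eqref{eq:sc}, the query is not $\eps$-stationary once $\eps$ is small.
\end{proof}

\section{Conclusions}\label{sec:conc}
On a compact convex set, Lipschitz continuity of the gradient is enough to give PGMM logarithmic complexity, both for almost every linear perturbation and on average. One model step per cycle keeps the $\cO(\eps^{-2})$ worst-case guarantee and lowers these bounds to the optimal order $\log(1/\eps)/\log\log(1/\eps)$. For almost every perturbation, it also turns stationarity of accumulation points into convergence of the whole sequence to a strict local minimizer.

The gain from the model step is asymptotic and requires dense linear algebra, and we make no claim about its numerical value. Two questions remain open. The first is the best dependence on $n$ and $\sigma$ over all algorithms. The second is whether a bound in terms of negative curvature can interpolate between Propositions~\ref{prop:mean} and~\ref{prop:convex}.

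\end{document}
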